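# On the Limits of Learning Sparse Monotone DNF from Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Abasi, Bshouty and Mazzawi learn a monotone DNF with terms of size at most $r$ ($r$-MDNF) one term at a time. When the known terms are sparse, they find the next term with a cover-free family. We determine how far this step can be improved.

For $k$-degenerate formulas it is essentially optimal. The query complexity grows as $B_k^{\,r}$, where $B_k=(k+1)^{k+1}/k^k\approx ek$, and the hard formulas have only $r\cdot poly(k)$ terms. For read-$k$ formulas the correct growth is $k^r$. We then show that degeneracy is the only useful kind of sparsity: *every* formula of degeneracy $d$ and bounded term size has a subformula in which a term of size $r$ takes $d^{\Omega(r)}$ queries to find.

It follows that the independence covering lemma of Lokshtanov et al. is optimal. We also answer a question of Kuhn, Lokshtanov and Miller for all graph classes closed under edge deletion. Finally, we improve the known lower bounds for $s$-term $r$-MDNF exponentially when $1<s/r<3$.

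## 1 Introduction

We study exact learning of monotone DNF from membership queries. The expensive part of the algorithms in [ABM14] is the search for an assignment that falsifies all known terms and satisfies a new one. We give lower bounds for this search, together with algorithms showing that they are nearly tight.

### 1.1 Learning Sparse Hypergraphs

The terms of a monotone DNF are the edges of a hypergraph, and a membership query asks whether a set of vertices contains an edge. The hypergraph is *read-$k$* if each vertex is in at most $k$ edges. It is *$k$-degenerate* if the vertices can be ordered so that each is the last vertex of at most $k$ edges. Forests are 1-degenerate and planar graphs are 5-degenerate, although their degrees are unbounded.

### 1.2 Previous Results

Angluin and Chen [AC06, AC08] hid one term among disjoint cliques. This gives the lower bound $\Omega((2s/r)^{r/2})$ for $s$-term $r$-MDNF. For $r>s$, the bound $(r/s)^{s-1}$ of [ABM14] hides one term among disjoint terms.

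The algorithms of [ABM14] for $s\ge r$ rest on the procedure LearnRead (their Lemma 10). It extends a read-$k$ formula by one term using an $(rk,r)$-cover-free family, whose size is $B_k^{\,r}$ up to polynomial factors. LearnRead also works for $k$-degenerate formulas, provided it falsifies a term by switching off its last variable.

For graphs, the same method is the *independence covering lemma* of Lokshtanov, Panolan, Saurabh, Sharma and Zehavi [LPSSZ]. It samples an independent set of a $k$-degenerate graph that contains any given independent $r$-set with probability at least $B_k^{-r}$. The best lower bound I know for this problem is $(k+1)^r$, from disjoint cliques. This leaves a gap of $2^r$ for forests and almost $e^r$ for large $k$.

Kuhn, Lokshtanov and Miller [KLM23] showed that covering the independent $r$-sets of a $C_4$-free graph can require $n^{(1-\epsilon)r/4}$ independent sets. They asked which graph classes, beyond the degenerate and nowhere dense ones, admit covers of size $g(r)n^{O(1)}$. Balkanski, Hanguir and Wang [BHW22] studied low-degree hypergraphs with a bounded ratio of edge sizes.

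### 1.3 Our Results

Our first result is that cover-free families cannot be avoided for $k$-degenerate formulas (Theorem 3). Even a forest with $O_\epsilon(r)$ vertices can hide a term that takes $\Omega((4-\epsilon)^r)$ queries to find. For read-$k$ formulas, in contrast, LearnRead can be improved by the factor $(1+1/k)^{kr}$ and no further, up to polynomial factors (Lemma 12).

Our second lower bound applies to every formula (Theorem 7), and its exponent is best possible. It gives a dichotomy (Corollary 14). Take any class of bounded term size that is closed under deleting terms, and allow one extra term of size $r$. The result is learnable with $g(r)n^{O(1)}$ queries if and only if the degeneracy is $n^{o(1)}$.

Our third result concerns the full class of $s$-term $r$-MDNF. For $1<s/r<3$, no disjoint union of cliques and single terms is the hardest instance (Theorem 9).

The table omits constant factors in the lower bounds, and polynomial factors and additive polynomial terms in the upper bounds.

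| Class | Previous lower bound | Lower bound here | Upper bound |
|---|---|---|---|
| $k$-degenerate $r$-MDNF | $(k+1)^{r-1}$ | $((1-\epsilon)B_k)^{r-1}$ | $B_k^{\,r}$ |
| read-$k$ $r$-MDNF | $k^r$ | same | $k^r$ (new) |
| subgraphs of any graph of degeneracy $d$, plus one term | special graphs only | $(d/9r)^{\lfloor r/2\rfloor}$ | $B_{d+1}^{\,r}$ |
| $s$-term $r$-MDNF, $s=3r/2+1$ | $2^r$ | $5^{r/2}$ | not improved here |

## 2 Definitions and Notations

We identify an assignment with the set of variables it sets to 1, a term with its nonempty set of variables, and a formula with its set of terms. A *subformula* is obtained by deleting terms. A formula is *reduced* if no term contains another. A set $J$ is *independent* in $h$ if $h(J)=0$. A graph is a formula whose terms all have size 2.

The *degeneracy* of $h$ is the least $d$ for which $h$ is $d$-degenerate. If it equals $d\geq1$, then there is a nonempty set $V$ of variables, each lying in at least $d$ terms contained in $V$. Otherwise we could repeatedly remove a variable that lies in fewer than $d$ of the remaining terms, and place it last.

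Let $B_0=1$ and $B_k=(k+1)(1+1/k)^k$. The sequence $B_k$ is increasing, and
$$k+1\le B_k\le e(k+1),\qquad \max_{0\le\rho\le1}\rho(1-\rho)^k=1/B_k .$$

### 2.1 Learning Model

The learner adaptively asks for values $f(J)$ of a target $f$ on $n\ge2$ variables, and must output a formula equivalent to $f$. A randomized learner must succeed with probability at least $3/4$. We count queries in the worst case.

We use the procedure **Find-Term** of [ABM14, Lemma 6]. Given an $r$-MDNF target $f$ and a set $J$ with $f(J)=1$, it finds a term of the reduced form of $f$ inside $J$ with $O(r\log n)$ queries.

### 2.2 Covering Families

An *$r$-independence covering family* for $h$ is a family of independent sets such that each independent set of size at most $r$ lies in one of them.

We also need a fractional version. Let $\mathcal M$ be a nonempty family of independent sets of $h$. Define $F(h,\mathcal M)$ as the least $F$ for which some random independent set $J$ satisfies
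$$\Pr[M\subseteq J]\ge 1/F\quad\text{for every }M\in\mathcal M .$$
When $\mathcal M$ consists of all independent sets of size at most $r$, we write $F_r(h)$.

A random independent set $M$ is **$F$-hidden** in $h$ if
$$\Pr[M\subseteq J]\le 1/F\quad\text{for every independent set }J .$$
By the minimax theorem, $F(h,\mathcal M)$ is the largest $F$ for which some random member of $\mathcal M$ is $F$-hidden. In particular, if an $F$-hidden set always has size at most $r$, then $F_r(h)\ge F$, and every $r$-independence covering family has at least $F$ members.

## 3 Lower Bounds

### 3.1 General Lower Bound

The next two lemmas are the standard arguments behind the bounds in [AC06, ABM14].

**Lemma 1.** *Let $M$ be $F$-hidden in $h$. If a class contains $h$ and all possible formulas $h\vee M$, then any randomized learner for it asks at least $F/2$ queries. This holds even if the learner is given $h$.*

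*Proof.* Suppose the learner asks at most $Q$ queries. Fix its coins and run it on $h$. The target $h\vee M$ changes the answer to a query $J$ only if $J$ is independent in $h$ and $M\subseteq J$. So the two runs differ with probability at most $Q/F$. On the target $h\vee M$, the learner therefore outputs the function $h$ with probability at least $3/4-Q/F$. This probability must be at most $1/4$. ∎

**Lemma 2.** *Let $h_1,\dots,h_t$ have disjoint sets of variables, and let $M_i$ be $F_i$-hidden in $h_i$, with the $M_i$ drawn independently. Let $K$ be a possibly empty set of further variables. Then $K\cup\bigcup_iM_i$ is $\prod_iF_i$-hidden in $\bigvee_i h_i$, and also in the formula obtained by adding $K$ to each term.*

*Proof.* The set is independent in both formulas. An independent set $J$ that contains it must contain $K$, so $J$ is independent in each $h_i$. The events $M_i\subseteq J$ are mutually independent and have probabilities at most $1/F_i$. ∎

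### 3.2 A Lower Bound for Degenerate Formulas

We prove the following.

**Theorem 3.** *Let $k,L\ge1$, $r\ge2$ and $n\ge r(5kL)^{3L}$. Any randomized learner for $k$-degenerate $r$-MDNF asks at least*
$$\tfrac12\,B_k^{\,r-1}\,220^{-\lceil (r-1)/L\rceil}$$
*queries. This holds even if the target has at most $kr(5kL)^{3L}$ terms and all but one of them are given.*

*In particular, $L=\lceil 6/\epsilon\rceil$ gives the lower bound $((1-\epsilon)B_k)^{r-1}/440$ for every $0<\epsilon<1$.*

The idea is to charge each hidden vertex twice. The vertex is chosen from a block of which the query contains some fraction $\rho$. The *next* hidden vertex has $k$ neighbours in that same block, and the query must avoid them all. Both events occur with probability about $\rho(1-\rho)^k\le1/B_k$.

We first show that a short list of neighbourhoods suffices. Put
$$N=kL+1,\qquad D=N\lceil B_kL\rceil^2 .$$

**Lemma 4.** *For each $0\le a\le k$ there is a list of pairs $(u_i,P_i)$, $i\in[D]$, with $u_i\in[N]$, $P_i\subseteq[N]\setminus\{u_i\}$ and $|P_i|\le a$, such that for every $S\subseteq[N]$,*
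$$\Pr_{i\in[D]}\big[u_i\in S\text{ and }P_i\cap S=\emptyset\big]\le e^{2/L}/B_a .$$

*Proof.* Choose the pairs independently. In each pair, $u_i$ is uniform and $P_i$ consists of $a$ independent uniform samples from $[N]\setminus\{u_i\}$. If $|S|=\rho N$, a pair satisfies the event with probability
$$\rho\left(\frac{N-|S|}{N-1}\right)^a=\rho(1-\rho)^a\left(1+\frac1{kL}\right)^a\le \frac{e^{1/L}}{B_a}.$$

By Hoeffding's inequality, the fraction of such pairs exceeds this probability by more than $1/(B_kL)$ with probability at most $\exp(-2D/(B_kL)^2)\le e^{-2N}$. There are only $2^N$ sets $S$, so some list has no such deviation for any $S$. Finally,
$$\frac{e^{1/L}}{B_a}+\frac1{B_kL}\le\frac{e^{1/L}+1/L}{B_a}\le\frac{e^{2/L}}{B_a}. \qquad ∎$$

**Lemma 5.** *For all $k,L\ge1$ there is a $k$-degenerate graph $G_{k,L}$ with at most $(5kL)^{3L}$ vertices in which a random set of size $L$ is $(B_k^{\,L}/220)$-hidden.*

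*Proof.* For $L=1$, take a clique on $k+1$ vertices and a uniform vertex. Now let $L\ge2$ and $a=\lfloor k/2\rfloor$.

*The graph.* There is one block $V_\sigma$ for each sequence $\sigma$ over $[D]$ of length $0,1,\dots,L-1$.

- If $|\sigma|\le L-2$, then $V_\sigma$ is a copy of $[N]$ with no edges inside. It carries a list from Lemma 4, with parameter $k$ if $|\sigma|\le L-3$ and with parameter $a$ if $|\sigma|=L-2$.
- If $|\sigma|=L-1$, then $V_\sigma$ is a clique on $k-a+1$ vertices.
- Each vertex of the child block $V_{\sigma i}$ is joined to all vertices of the set $P_i\subseteq V_\sigma$.

Order the vertices by $|\sigma|$. A vertex outside the last level has at most $k$ earlier neighbours, and a vertex in the last level has at most $a+(k-a)=k$. So the graph is $k$-degenerate. It has at most $2ND^{L-1}\le D^L$ vertices, and $D\le 2kL(7kL)^2\le(5kL)^3$.

*The hidden set.* Choose $i_1,\dots,i_{L-1}\in[D]$ independently and uniformly. For each $\ell\le L-1$, put into $M$ the vertex $u_{i_\ell}$ of the block $V_{i_1\cdots i_{\ell-1}}$. Add a uniform vertex of the clique $V_{i_1\cdots i_{L-1}}$. Only vertices of $M$ in consecutive levels could be adjacent, and they are not, because $u_{i_\ell}\notin P_{i_\ell}$. Thus $M$ is independent.

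*The bound.* Fix an independent set $J$. If $M\subseteq J$, then for each $\ell\le L-1$ the following event $E_\ell$ holds in the block $V_{i_1\cdots i_{\ell-1}}$:
$$u_{i_\ell}\in J\quad\text{and}\quad P_{i_\ell}\cap J=\emptyset .$$
The second condition holds because $J$ contains a vertex of the child block, and that vertex is adjacent to all of $P_{i_\ell}$.

The event $E_\ell$ is determined by $i_1,\dots,i_\ell$. Given $i_1,\dots,i_{\ell-1}$, Lemma 4 bounds its probability by $e^{2/L}/B_k$ if $\ell\le L-2$, and by $e^{2/L}/B_a$ if $\ell=L-1$. Also, $J$ contains at most one vertex of the final clique. Hence
$$\Pr[M\subseteq J]\le\frac{e^{2}}{B_k^{\,L-2}\,B_a\,(k-a+1)} .$$
Both $B_a$ and $k-a+1$ are at least $(k+1)/2\ge B_k/(2e)$. So the probability is at most $4e^4/B_k^{\,L}\le220/B_k^{\,L}$. ∎

*Proof of Theorem 3.* Write $r-1=L_1+\dots+L_t$ with $t=\lceil(r-1)/L\rceil$ and $1\le L_i\le L$. Let $h$ be the disjoint union of the graphs $G_{k,L_i}$, and let $z$ be a new variable.

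By Lemma 2 with $K=\{z\}$, a random set $M$ of size $r$ that contains $z$ is $B_k^{\,r-1}220^{-t}$-hidden in $h$. Placing $z$ last shows that $h\vee M$ is $k$-degenerate. It uses at most $r(5kL)^{3L}$ variables, and so has at most $k$ times as many terms. Lemma 1 gives the bound. The last claim follows from $220^{-1/L}\ge1-6/L$. ∎

The construction also settles the independence covering lemma.

**Corollary 6.** *For all $k,r\geq 1$, the maximum of $F_r(G)$ over $k$-degenerate graphs lies between $B_k^{\,r}/220$ and $B_k^{\,r}$. For $r\ge3$ and $n$ large in terms of $k$ and $r$, some $k$-degenerate graph on $n$ vertices has no $r$-independence covering family smaller than $\Omega(B_k^{\,r-2}\log n)$.*

*Proof.* The first claim follows from Lemma 5 with $L=r$ and the upper bound of [LPSSZ] (see Lemma 11).

For the second, add to $G_{k,r-2}$ a disjoint matching $x_1y_1,\dots,x_qy_q$ with $q\ge n/4$. Fix a covering family and a value $M$ of the hidden set. For $i\ne j$, some member contains $M\cup\{x_i,y_j\}$, and that member omits $x_j$. So the members containing $M$ distinguish all the $x_i$, and there are at least $\log_2q$ of them. On the other hand, each member contains the random set $M$ with probability at most $220/B_k^{\,r-2}$. ∎

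### 3.3 A Lower Bound for Every Formula

Theorem 3 uses specially built graphs. We now show that large degeneracy always causes hardness.

**Theorem 7.** *Let $H$ be a reduced $j$-MDNF of degeneracy $d$, and let $r\ge j$. There is a subformula $h$ of $H$ in which a random set of size at most $r$ is*
$$\left(d/c\right)^{\lfloor r/j\rfloor}\text{-hidden},$$
*where $c$ depends only on $r$ and $j$. If $H$ is a graph and $j=2$, we can take $c=9r$.*

We first obtain the exponent 1 by a counting argument.

**Lemma 8.** *Let $H$ be reduced, with $m\ge1$ terms on $v$ variables. For some subformula $h$, a random term of $H\setminus h$ is $m/(8v)$-hidden in $h$.*

*Proof.* The case $v=1$ is trivial, so let $v\ge2$. Since $H$ is reduced, the terms of $H\setminus h$ are independent in $h$. Let $F\ge1$ be the maximum of $F(h,H\setminus h)$ over $h\ne H$, and let $Q=\lceil F\rceil$.

At least $2^{m-1}$ subformulas $h$ have at most $m/2$ terms. For such an $h$, draw $Q$ independent sets from an optimal distribution. Each term of $H\setminus h$ lies in one of them with probability at least $1-1/e$. So some $Q$-tuple of independent sets of $h$ covers at least $(1-1/e)m/2\ge0.316m$ terms of $H$. Assign this tuple to $h$.

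There are $2^{vQ}$ tuples. No covered term belongs to $h$, so each tuple is assigned to at most $2^{0.684m}$ subformulas. Therefore $m-1\le vQ+0.684m$, and
$$0.316m\le vQ+1\le2.5\,vF .$$
Thus $F\ge m/(8v)$, and the minimax theorem gives the hidden term. ∎

To raise the exponent we split $H$ into disjoint dense pieces. For graphs we use Stiebitz's theorem [S96]: for integers $a,b\geq0$, the vertices of a graph of minimum degree at least $a+b+1$ can be split into two nonempty parts that induce minimum degrees at least $a$ and $b$. For hypergraphs we pass to a spread link, as in work on sunflowers [ALWZ21].

*Proof of Theorem 7.* Put $t=\lfloor r/j\rfloor$. We may assume $d>c$, since otherwise there is nothing to prove. After deleting terms and variables, we may assume that every variable lies in at least $d$ terms.

*Graphs.* Repeated use of Stiebitz's theorem gives $t$ vertex-disjoint subgraphs of minimum degree at least
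$$\delta=\left\lfloor \frac{d+1}t\right\rfloor-1\ge \frac dt-2\ge\frac{8d}{9t}.$$
The last step uses $d>9r\ge18t$. By Lemma 8, each of these has a subgraph with a $\delta/16$-hidden pair, and $\delta/16\ge d/(9r)$. Lemma 2 combines them.

*The general case.* Let $H$ have $m$ terms and $v$ variables, so that $m\ge dv/j$. Set
$$C=5jt^{j+1},\qquad c=16j(tC)^j .$$
Let $m(K)$ be the number of terms containing $K$. Choose $K$ to maximize $m(K)C^{|K|}$, and put $m'=m(K)$. Comparing with the empty set gives $m'\ge m/C^j>1$, so $K$ is not a term.

Let $H'=\{T\setminus K:T\in H,\ K\subseteq T\}$. This is a reduced formula with $m'$ nonempty terms. By the choice of $K$, each variable lies in at most $m'/C$ of them.

Colour the variables outside $K$ independently and uniformly with $t$ colours. Let $H_i$ consist of the terms of $H'$ whose variables all have colour $i$, and let $Y_i=|H_i|$. Then $\mathbf E Y_i\ge m't^{-j}$. Each term of $H'$ meets at most $jm'/C$ terms, including itself, so $\mathrm{Var}(Y_i)\le(jm'/C)\,\mathbf EY_i$. Chebyshev's inequality gives
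$$\Pr[Y_i<\mathbf EY_i/2]\le\frac{4jt^j}{C}=\frac4{5t}.$$
Hence some colouring has $Y_i\ge m'/(2t^j)$ for every $i$.

By Lemma 8, each $H_i$ has a subformula $h_i$ with a term $M_i$ that is $F_i$-hidden, where
$$F_i\ge\frac{m'}{16t^jv}\ge\frac dc .$$
Adding $K$ to all terms of $\bigvee_ih_i$ gives a subformula $h$ of $H$. By Lemma 2, the set $K\cup\bigcup_iM_i$ is $(d/c)^t$-hidden in $h$. Its size is at most $|K|+t(j-|K|)\le r$. ∎

**The exponent is best possible.** Let $j\ge2$, and let $H$ be the complete $j$-partite $j$-uniform hypergraph with parts of size $q$. Its degeneracy is $d=q^{j-1}$. Let $h$ be any subformula and $M$ an independent set of size at most $r$.

Choose a part that contains the most variables of $M$, and let $A$ be the rest of $M$. Then $|A|\le u:=r-\lceil r/j\rceil$. Add to $A$ every variable $x$ of the chosen part for which $A\cup\{x\}$ is independent. The result contains $M$. It is independent because each term has exactly one variable in that part. So
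$$F_r(h)\le j\sum_{i\le u}\binom{(j-1)q}{i}.$$
When $j$ divides $r$, this is $O_{r,j}(d^{\,r/j})$. For $j=2$ and $d\ge r$ it is at most $2(ed/u)^u$ with $u=\lfloor r/2\rfloor$. Thus the graph bound is tight up to a factor $2^{O(r)}$.

### 3.4 A Lower Bound for $s$-Term $r$-MDNF

Disjoint cliques and single terms also fail to be the hardest instances when only the number of terms is bounded.

**Theorem 9.** *Let $r\ge3$ and $n\ge3r$. Let $a,b,c$ be nonnegative integers with*
$$a+2b+c\le r,\qquad a+3b+3c\le s-1 .$$
*Any randomized learner for $s$-term $r$-MDNF asks at least $2^a5^b3^c/2$ queries. In particular, for even $r$ and $s=3r/2+1$ it asks at least $5^{r/2}/2$ queries.*

*Proof.* Consider
$$h_0=x_3x_4\vee x_1x_2x_3\vee x_1x_2x_4 .$$
The five pairs other than $\{x_3,x_4\}$ are independent, and no triple is independent. So a uniform choice among these pairs is 5-hidden. A uniform vertex is 2-hidden in an edge and 3-hidden in a triangle. Apply Lemmas 2 and 1 to $a$ edges, $b$ copies of $h_0$ and $c$ triangles. ∎

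Put $m=s-1$. Up to constant factors from rounding, the theorem gives
$$2^r(5/4)^{m-r}\ \ \text{ for } r\le m\le 3r/2,\qquad 3^r(5/9)^{r-m/3}\ \ \text{ for } 3r/2\le m\le3r .$$

For comparison, let $h$ be any disjoint union of cliques and single terms, with $m$ terms in total. Form $J$ by keeping one uniform vertex of each clique and dropping one uniform variable of each single term. Let $x=\sqrt{8/3}$ and $y=\sqrt{3/2}$, and fix an independent set $M$ of size at most $r$.

- A $q$-clique meeting $M$ costs the factor $q\le xy^{\binom q2}$.
- A term of size $q$ with $i\ge1$ variables in $M$ costs the factor $q/(q-i)\le i+1\le x^iy$.

Hence $F_r(h)\le x^ry^m=2^r(3/2)^{(m-r)/2}$. Up to a constant factor, Theorem 9 exceeds this by
$$(25/24)^{\min\{(m-r)/2,\ (3r-m)/6\}}.$$

## 4 Almost Optimal Algorithms

### 4.1 Learning from a Covering Distribution

Let $\mathcal C$ be a class of $s$-term $r$-MDNF formulas that is closed under deleting terms. A term $M$ is a *candidate* for $h\in\mathcal C$ if it is independent in $h$ and $h\vee M\in\mathcal C$.

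The deterministic algorithm below is a greedy covering argument in the spirit of [H95], and we make no claim about its running time. The randomized one follows the outline of [ABM14].

**Lemma 10.** *Suppose every $h\in\mathcal C$ has a random independent set that contains each candidate with probability at least $1/F$. Then:*

1. *$\mathcal C$ is deterministically learnable with $O((F+s)\,r\log n)$ queries.*
2. *$\mathcal C$ is learnable by a randomized algorithm with $O(sF\log(2s)+rs\log n)$ queries. If the random sets can be sampled in polynomial time, it takes polynomial time per query.*

*Proof.* Take the target $f$ to be reduced, and let $h$ consist of the terms found so far. Every missing term is a candidate for $h$.

(1) Let $U$ be the family of candidates for $h$ that lie in no query answered 0. It contains all missing terms, it only shrinks as the algorithm runs, and initially $|U|\le(n+1)^r$.

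While $U\ne\emptyset$, query an independent set of $h$ that contains at least $|U|/F$ members of $U$. Such a set exists by averaging. If the answer is 1, Find-Term gives a new term, which happens at most $s$ times. If the answer is 0, then $|U|$ is multiplied by at most $1-1/F$, which happens at most $Fr\ln(n+1)+1$ times. When $U$ is empty, $h=f$.

(2) Query $\lceil F\ln(4s)\rceil$ samples for $h$. If one is positive, run Find-Term and repeat with the new $h$. Otherwise output $h$. At most $s$ stages have $h\ne f$, and each of them stops wrongly with probability at most $1/(4s)$. ∎

### 4.2 Degenerate and Read-$k$ Formulas

The first sampler is that of [LPSSZ], written for hypergraphs.

**Lemma 11.** *If $h$ is $k$-degenerate, then $F_r(h)\le B_k^{\,r}$.*

*Proof.* Fix a degeneracy ordering, and mark each variable independently with probability $1/(k+1)$. Let $J$ contain the marked variables that are not last in any fully marked term. Then $J$ is independent.

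Let $M$ be independent with $|M|\le r$. From each term whose last variable is in $M$, choose a variable outside $M$. At most $kr$ variables are chosen. If $M$ is marked and none of the chosen variables is, then $M\subseteq J$. This has probability at least $(k+1)^{-r}(k/(k+1))^{kr}=B_k^{-r}$. ∎

With bounded frequency, the familiar random-order construction of an independent set does better.

**Lemma 12.** *Let $d_x$ be the number of terms of $h$ that contain $x$. There is a random independent set $J$ such that every independent set $M$ satisfies*
$$\Pr[M\subseteq J]\ge\prod_{x\in M}\frac1{d_x+1}.$$
*In particular, $F_r(h)\le(k+1)^r$ for read-$k$ formulas, with equality for $r$ disjoint $(k+1)$-cliques.*

*Proof.* Give the variables independent uniform labels $\tau_x\in[0,1]$. Form $J$ by removing the variable of largest label from each term.

For $x\in M$, choose a variable outside $M$ from each term containing $x$, and let $W_x$ be the set of chosen variables. Put $Z_x=\min_{w\in W_x}\tau_w$, with $Z_x=1$ if $W_x$ is empty. If $\tau_x<Z_x$, then $x\in J$. Conditioning on the labels outside $M$ gives
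$$\Pr[M\subseteq J]\ge\mathbf E\prod_{x\in M}Z_x\ge\prod_{x\in M}\mathbf EZ_x=\prod_{x\in M}\frac1{|W_x|+1}.$$
The middle step is Harris's inequality [H60], which says that increasing functions of independent random variables are positively correlated. Since $|W_x|\le d_x$, the bound follows. Equality for cliques follows from Lemma 2. ∎

**Theorem 13.** *The bounds of Lemma 10 hold with $F=B_k^{\,r}$ for $k$-degenerate $s$-term $r$-MDNF, and with $F=k^r$ for read-$k$ $s$-term $r$-MDNF.*

*Proof.* The first claim follows from Lemma 11. In the read-$k$ class, every variable of a candidate has $d_x\le k-1$, so Lemma 12 applies. ∎

Theorem 3 matches the first bound. The second is matched by Angluin and Chen's construction of $r$ disjoint $k$-cliques.

### 4.3 A Dichotomy

**Corollary 14.** *Fix $j$. For each $n$, let $\mathcal H_n$ be a nonempty class of reduced $j$-MDNF formulas on $n$ variables, closed under deleting terms. Let $d(n)$ be the maximum degeneracy in $\mathcal H_n$. The following are equivalent.*

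1. *$d(n)\le n^{o(1)}$.*
2. *There are a function $g$ and a constant $\gamma$ such that, for all $n$ and $r\ge j$, the formulas $h$ and $h\vee M$ with $h\in\mathcal H_n$ and $|M|\le r$ are learnable with $g(r)n^\gamma$ queries.*
3. *There are a function $g$ and a constant $\gamma$ such that, for all $n$ and $r$, every $h\in\mathcal H_n$ has an $r$-independence covering family of size at most $g(r)n^\gamma$.*

*Proof.* Assume (1). For each $r$, the ratio $B_{d(n)+1}^{\,r}/n$ is bounded in $n$. The targets in (2) are $(d(n)+1)$-degenerate and have at most $nd(n)+1$ terms, so Theorem 13 gives (2). For (3), take $\lfloor B_{d(n)}^{\,r}\,r\ln(n+1)\rfloor+1$ samples from Lemma 11. By a union bound, they form a covering family with positive probability.

Now assume (2) or (3). By Theorem 7, together with Lemma 1 in the case of (2), every $r\ge j$ satisfies
$$\big(d(n)/c(r,j)\big)^{\lfloor r/j\rfloor}\le\max\{1,\,2g(r)n^\gamma\}\quad\text{for all }n .$$
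So $d(n)=O_r(n^{\gamma/\lfloor r/j\rfloor})$ for every such $r$, which is (1). ∎

For $j=2$, the equivalence of (1) and (3) answers the question of [KLM23] for all graph classes closed under edge deletion. Their $C_4$-free lower bound is the case $d=\Theta(\sqrt n)$ of Theorem 7.

## 5 Conclusion and Open Problems

The cover-free step of [ABM14] has the optimal exponential rate for degenerate formulas. For read-$k$ formulas it loses the factor $(1+1/k)^{kr}$, up to polynomial factors. For classes of bounded term size that are closed under deleting terms, no other structural restriction can replace small degeneracy.

The exact exponential rate for the full class of $s$-term $r$-MDNF is not determined here. Is Theorem 9 tight for $r\le s\le3r$? It would also be interesting to know how quickly the base in Theorem 3 can approach $B_k$ as $n/r$ grows, and whether Corollary 14 has an analogue for classes closed only under deleting vertices.
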